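# Stability and Speed of Linear Distributed Algorithms for Algebraic Equations Over Undirected Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast agents can solve $Ax=b$ when their algorithm must stay stable whatever the distribution of the communication graphs. The solution is unique, each agent holds some orthonormal rows, and the weight matrices are symmetric, positive semidefinite and doubly stochastic. The algorithms are linear and coordinate-free, with any finite memory and message length. Their coefficients do not depend on the problem size or on the realized weights. For time-invariant algorithms, we prove that the worst growth factor over all problem sizes and switching sequences is given exactly by linear matrix inequalities. In particular, stability on all such networks is equivalent to nonexpansivity, up to an arbitrarily small slack, in a sum of local quadratic norms. We then determine the cost of stability. Let $\kappa\ge4$ bound the condition number, and let $4\le\chi\le\bar\chi\le\infty$. Among time-invariant algorithms that are stable on all switching networks with spectral gap at least $1/\bar\chi$, the optimal asymptotic number of rounds per digit on fixed networks with gap at least $1/\chi$ is $\Theta(\min\{\chi\kappa,\bar\chi\sqrt\kappa\})$. The lower bound extends to time-varying coefficients when the estimates are uniformly bounded.

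## I. Introduction

Estimation, localization and imaging lead to equations $Ax=b$ whose rows are scattered over $m$ agents. Agent $i$ holds $A_ix=b_i$ and must find the common solution by exchanging vectors with its neighbors. Projection-consensus algorithms do so at an exponential rate when the graphs are jointly connected over windows of bounded length, a condition called B-connectivity [2], [3]. For doubly stochastic weights, Alaviani and Elia [1] removed this condition and any need to know the distribution of the graphs. They use a Krasnoselskii-Mann iteration that is nonexpansive for every graph, and they give no rate. Exponential mean-square rates were later obtained under a mixing condition [4].

Let $\kappa$ be the condition number of the equation and $\chi$ the inverse spectral gap of the network. On a fixed network, the iteration of [1] needs $O(\chi\kappa)$ rounds per digit of accuracy, and momentum reduces this to $O(\sqrt{\chi\kappa})$. A related acceleration with a central server is given in [5]. For strongly convex local costs, the optimal order is $\sqrt{\chi\kappa}$ on fixed networks [6]. It is $\bar\chi\sqrt\kappa$ on switching networks with inverse gap at most $\bar\chi$ [7], [8]. Slowly varying networks are treated in [9], [10]. The lower bounds in [6], [7], [9] exhibit networks on which information travels slowly. They do not say what an algorithm loses on a good network because it must survive bad ones, which is the question raised by an unknown distribution.

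One may also ask whether the nonexpansivity used in [1] is necessary. Quadratic Lyapunov functions can fail to exist for convergent consensus algorithms [11], and stability of general switched linear systems is undecidable [12]. The semidefinite programs of [13], [14] give upper bounds for distributed algorithms, but they allow weight matrices with negative entries. The limits on acceleration observed in [13] concern sector-bounded gradients, whereas the equation here is fixed.

**Contribution:** We answer both questions for the linear algorithms of Definition 1, under Assumptions 1 and 2.

1. For time-invariant algorithms, a quadratic Lyapunov test gives the exact worst growth factor over problems of all sizes (Theorem 1). Without a bound on the spectral gap, every stable algorithm of this kind is nonexpansive up to an arbitrarily small slack (Corollary 1).
2. A time-invariant algorithm that is stable on switching networks with inverse gap $\bar\chi$ needs order
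$$T:=\min\{\chi\kappa,\ \bar\chi\sqrt\kappa\}$$
rounds per digit on a fixed network with inverse gap at most $\chi$. The same holds for time-varying coefficients and uniformly bounded estimates (Theorem 2).
3. The order $T$ is attained, either by the iteration of [1] or by an accelerated algorithm constructed here (Theorem 3).

Thus, within this class, no compromise improves on the better of two choices: accelerate for the worst network, or do not accelerate. When $\bar\chi\ge\chi\sqrt\kappa$, which includes the distribution-free setting, the iteration of [1] is optimal up to an absolute constant.

Several tools are borrowed. Our multipliers are the $(D,G)$-scalings of robust control, which are known to be exact for self-adjoint perturbations with memory [15]. Lemma 6 is the interpolation condition of [14], [16]. Gain-margin arguments give lower bounds for iterative methods in [17], [18]. The new steps are an exact realization of symmetric gains by networks with positive weights (Lemma 7), and an interpolation argument that varies the equation and the network together (Lemma 10).

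Section II collects known results, and Section III defines the model. Section IV contains the theorems, Section V gives examples, and Section VI concludes.

*Notations:* $\Vert\cdot\Vert$ is the Euclidean or spectral norm, and $\Vert\xi\Vert_P^2=\xi^\dagger P\xi$. The superscripts $\top$, $\dagger$ and $+$ denote the transpose, conjugate transpose and pseudoinverse. The order $\preceq$ is that of Hermitian matrices. We write $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^\top/m$, and $\otimes$ for the Kronecker product.

## II. Preliminaries

**Lemma 1** [19]: Given two orthogonal projections, a Euclidean space is an orthogonal sum of lines and planes invariant under both. On each plane the projections have rank one and do not commute.

**Lemma 2** [20]: (i) A linear space of symmetric matrices that contains no positive definite matrix is orthogonal to a nonzero positive semidefinite matrix. (ii) *(Helly)* A family of compact convex sets in $\mathbb R^N$ has a common point if every $N+1$ of them do.

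**Lemma 3** [21] *(Berger-Wang)*: Suppose a bounded set of matrices has, for every $n$, a product of length $n$ with norm at least $\rho^n$. Then, for each $0<\rho'<\rho$, some product of some length $n$ has spectral radius greater than $(\rho')^n$.

**Lemma 4** [22, Ch. I] *(Pick)*: Let $0<|\zeta_1|<1$, and suppose that
$$\begin{pmatrix}1-|w_0|^2&1-w_0\bar w_1\\1-\bar w_0w_1&\dfrac{1-|w_1|^2}{1-|\zeta_1|^2}\end{pmatrix}\succeq0 .$$
Then some rational function $\varphi$ satisfies $\varphi(0)=w_0$, $\varphi(\zeta_1)=w_1$, and $|\varphi|\le1$ on the closed unit disc.

**Lemma 5** [23, Ch. 4]: Let $\omega$ be the harmonic measure of the slit disc $\{|z|<2\}\setminus[1,2)$ at a point $z_0\in[-1,0]$. Then $\log|\Psi(z_0)|\le\int\log|\Psi|\,d\omega$ for every polynomial $\Psi$. The slit has measure at least an absolute constant $h_0>0$.

## III. Problem Formulation

Throughout, $\kappa\ge4$ and $4\le\chi\le\bar\chi\le\infty$, with $\kappa$ and $\chi$ finite. We put $\delta=1/\bar\chi$. The number $m$ of agents and the number $q$ of unknowns are arbitrary.

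**Assumption 1:** The equations $A_ix=b_i$ have a common solution $x^*\in\mathbb R^q$. Each $A_i$ has orthonormal rows, and the projections $H_i=A_i^\top A_i$ satisfy $\frac1m\sum_iH_i\succeq I/\kappa$.

An agent can orthonormalize its rows without communication.

Let $\mathcal W(\chi)$ be the set of symmetric doubly stochastic matrices $W$ such that the eigenvalues of $I-W$ on $\mathbf 1^\perp$ lie in $[1/\chi,1]$. Any symmetric doubly stochastic $W$ meets the upper bound after it is replaced by $(I+W)/2$.

**Assumption 2:** The weight matrices satisfy $W(t)\in\mathcal W(\bar\chi)$ for all $t\ge0$.

Nothing is assumed about their distribution. If $\bar\chi=\infty$, the graphs may be disconnected.

For two real matrices $X_0,X_1$ of equal size, write
$$X[i]=X_0\otimes(I_q-H_i)+X_1\otimes H_i .$$

**Definition 1:** In a *linear algorithm*, agent $i$ stores $z_i\in\mathbb R^k\otimes\mathbb R^q$, sends $y_i\in\mathbb R^p\otimes\mathbb R^q$, and forms its estimate $x_i\in\mathbb R^q$ by
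$$\begin{aligned}y_i(t)&=C[i]z_i(t),\qquad v_i(t)=\sum_jW_{ij}(t)\big(y_j(t)-y_i(t)\big),\\ z_i(t+1)&=F[i]z_i(t)+G[i]v_i(t)+f\otimes A_i^\top b_i,\\ x_i(t)&=E[i]z_i(t),\qquad z_i(0)=f'\otimes A_i^\top b_i .\end{aligned}\tag{1}$$
The integers $k,p$ are arbitrary. The coefficients may depend on $\kappa,\chi,\bar\chi$ and $t$, but not on $m$, $q$, the data or the weights. The algorithm is *time-invariant* if they do not depend on $t$.

**Remark 1:** Every matrix function of $H_i$ has the form $X[i]$, so gradient, proximal and projection steps are all allowed. Definition 1 covers projection consensus, momentum and gradient tracking, started from zero. It also covers the iteration of [1]. With unit local step sizes and equal weights on its two operators, that iteration has $y_i=x_i$ and
$$x_i(t+1)=x_i(t)+\tfrac14\big(v_i(t)-H_ix_i(t)+A_i^\top b_i\big).\tag{2}$$

**Definition 2:** The *growth factor* $\rho^*$ of a time-invariant algorithm is the supremum of $\limsup_n\Vert z(n)\Vert^{1/n}$ when $b=0$. The supremum runs over all initial states and all problems satisfying Assumptions 1 and 2. The algorithm is *stable* if $\rho^*\le1$.

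Stability excludes only exponential growth. It allows conserved quantities, such as those of gradient tracking.

**Problem 1:** Determine $\rho^*$, and find the best rate that a stable algorithm can guarantee on fixed networks in $\mathcal W(\chi)$.

## IV. Main Results

We first split (1) into small blocks. Apply Lemma 1 to $\mathbf H=\operatorname{diag}(H_1,\dots,H_m)$ and $\mathbf J=J\otimes I_q$. In each plane, choose orthonormal coordinates in which $\mathbf H=\operatorname{diag}(0,1)$ and the consensus and disagreement directions are
$$\mathbf c=(\sqrt{1-\lambda},\sqrt\lambda),\qquad\mathbf d=(-\sqrt\lambda,\sqrt{1-\lambda}).\tag{3}$$
Assumption 1 gives $\lambda\ge1/\kappa$. The network reads and changes only the $\mathbf d$-components of the messages. On this plane, (1) therefore becomes
$$\xi(t+1)=\hat F\xi(t)+\hat Gv(t)+a\hat f,\qquad y(t)=\hat C\xi(t),\qquad\xi(0)=a\hat f',\tag{4}$$
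with estimate $\hat E\xi(t)$. Here $a$ is the $\mathbf c$-component of $\mathbf 1\otimes x^*$, and
$$\hat F=\begin{pmatrix}F_0&0\\0&F_1\end{pmatrix},\quad\hat G=\begin{pmatrix}-\sqrt\lambda\,G_0\\\sqrt{1-\lambda}\,G_1\end{pmatrix},\quad\hat C=\begin{pmatrix}-\sqrt\lambda\,C_0&\sqrt{1-\lambda}\,C_1\end{pmatrix},$$
$$\hat E=\operatorname{diag}(E_0,E_1),\qquad\hat f=(0,\sqrt\lambda f),\qquad\hat f'=(0,\sqrt\lambda f').$$
We call this *block $\lambda$*.

By Assumption 1, no consensus line lies in $\ker\mathbf H$. A disagreement line in $\ker\mathbf H$ and a consensus line in the range of $\mathbf H$ are the two decoupled halves of block $1$. A disagreement line in the range of $\mathbf H$ gives *block $\circ$*, with matrices $F_1,G_1,C_1,E_1$ and $a=0$. Let $\mathcal B=\{\circ\}\cup[1/\kappa,1]$.

For a real $p\times p$ matrix $Q$, not necessarily symmetric, define
$$s_Q(y,v)=\operatorname{Re}\,(v+\delta y)^\dagger Q(v+y).$$
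We call $Q$ a *multiplier* if $Q+Q^\top\succ0$.

**Theorem 1:** For a time-invariant linear algorithm, $\rho^*$ is the infimum of the numbers $\rho>0$ for which there are a multiplier $Q$ and matrices $\hat P_\alpha\succ0$, $\alpha\in\mathcal B$, with
$$\Vert\hat F_\alpha\xi+\hat G_\alpha v\Vert_{\hat P_\alpha}^2\le\rho^2\Vert\xi\Vert_{\hat P_\alpha}^2+s_Q(\hat C_\alpha\xi,v)\qquad\text{for all }\xi,v.\tag{5}$$
For each $\rho>\rho^*$, one can take $\epsilon I\preceq\hat P_\alpha\preceq I$ with $\epsilon>0$ independent of $\alpha$. Moreover, $\rho^*$ is unchanged if only periodic sequences of weight matrices with positive entries are allowed.

The proof uses one definition and three lemmas.

**Definition 3:** A *gain* is a real symmetric matrix $\Lambda$ with $\delta I\preceq\Lambda\preceq I$. A *reduced network* is a finite list of blocks, with repetitions allowed, coupled by $V(t)=-\Lambda(t)Y(t)$ for gains $\Lambda(t)$. The $j$th rows of $Y$ and $V$ are the signals $y^\top$ and $v^\top$ of the $j$th block.

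**Lemma 6:** Real matrices $Y,V$ satisfy $V=-\Lambda Y$ for some gain if and only if $-(V+\delta Y)^\top(V+Y)$ is symmetric and positive semidefinite. In that case $\sum_js_Q(y_j,v_j)\le0$ for every multiplier $Q$.

*Proof:* See Appendix A.

**Lemma 7:** Consider a reduced network and finitely many gains with eigenvalues in $(\delta,1)$. There are equations satisfying Assumption 1, with $\Vert x^*\Vert^2=\sum_ja_j^2$, and for each gain a matrix in $\mathcal W(\bar\chi)$ with positive entries, such that the following holds. Every reduced trajectory using these gains yields a trajectory of (1) in which each agent's state and estimate are fixed orthogonal images of the whole reduced state and estimate. This holds for the prescribed initial state, and also when initial states are arbitrary.

*Proof:* See Appendix B.

**Lemma 8:** Let $\mathcal L_\alpha(Q,P)$ be a symmetric matrix that is linear in the finite-dimensional variables $(Q,P)$ and continuous in $\alpha$, where $\alpha$ ranges over a compact set. Suppose that every finite set of indices admits a common $Q$ and individual $P_\alpha$ with $\mathcal L_\alpha(Q,P_\alpha)\succ0$. Then there are $\epsilon>0$, one $Q$, and $P_\alpha$ with $\Vert P_\alpha\Vert\le1$ such that $\mathcal L_\alpha(Q,P_\alpha)\succeq\epsilon I$ for all $\alpha$.

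*Proof:* See Appendix C.

*Proof of Theorem 1:* Suppose (5) holds, and split any problem into blocks. In the basis of disagreement directions, $(I-W(t))\otimes I_q$ is a gain. Sum (5) over all lines and planes, setting the absent half to zero for a half of block $1$. By Lemma 6, $\sum_j\Vert\xi_j\Vert^2_{\hat P_{\alpha_j}}$ grows by at most the factor $\rho^2$ per round when $b=0$. Hence $\rho^*\le\rho$.

Conversely, let $\rho_{\rm per}\le\rho^*$ be the growth factor over periodic sequences with positive entries, and let $\rho>\rho_{\rm per}$. We show that $Q+Q^\top\succ0$, $\hat P_\alpha\succ0$ and the strict form of (5) can be satisfied on any finite subset of $\mathcal B$. Lemma 8 then proves every assertion.

Suppose they cannot. Lemma 2(i) gives positive semidefinite matrices $S$, $R_\alpha$, $X_\alpha$, not all zero, dual to these three conditions. Factor
$$X_\alpha=[\Xi_\alpha\ \ V_\alpha]^\top[\Xi_\alpha\ \ V_\alpha],$$
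and regard each row of the factor as the state and input of one copy of block $\alpha$. Put $Y_\alpha=\Xi_\alpha\hat C_\alpha^\top$ and $\Xi_\alpha'=\Xi_\alpha\hat F_\alpha^\top+V_\alpha\hat G_\alpha^\top$. Stack the $Y_\alpha$ into $Y$ and the $V_\alpha$ into $V$. The coefficients of $\hat P_\alpha$ and $Q$ in the orthogonality relation give
$$(\Xi'_\alpha)^\top\Xi'_\alpha-\rho^2\Xi_\alpha^\top\Xi_\alpha=R_\alpha,\qquad-(V+\delta Y)^\top(V+Y)=2S.\tag{6}$$
By Lemma 6, $V=-\Lambda Y$ for a gain $\Lambda$. Thus $\Xi'=\mathcal M(\Lambda)\Xi$, where $\mathcal M(\Lambda)$ is one unforced step of this reduced network. Also $\Xi\ne0$, since otherwise $Y$, $V$ and all the dual matrices would vanish.

The first identity in (6) gives $\rho\,\Xi_\alpha=D_\alpha\Xi_\alpha'$ with $\Vert D_\alpha\Vert\le1$. Let $D=\operatorname{diag}(D_\alpha)$ act on the copies. Then $D\mathcal M(\Lambda)$ has the eigenvalue $\rho$. The matrix $D$ is a convex combination of orthogonal matrices $O=\operatorname{diag}(O_\alpha)$. Hence, for each $n$, some choice of these matrices satisfies
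$$\Vert O^{(n)}\mathcal M(\Lambda)\cdots O^{(1)}\mathcal M(\Lambda)\Vert\ge\rho^n .$$
Each $O$ mixes only copies of the same block, so $\mathcal M(\Lambda)O=O\mathcal M(O^\top\Lambda O)$. Moving the orthogonal factors to the left gives a product of $n$ steps of the reduced network with norm at least $\rho^n$.

Choose $\rho'\in(\rho_{\rm per},\rho)$. By Lemma 3, some product of some length $n$ has spectral radius greater than $(\rho')^n$. By continuity, its gains may be taken with eigenvalues in $(\delta,1)$. Repeating them periodically and applying Lemma 7 with all $a_j=0$ gives $\rho_{\rm per}\ge\rho'$, a contradiction. ∎

**Corollary 1:** Consider a time-invariant linear algorithm with $\bar\chi=\infty$. Then $\rho^*$ is the infimum of the $\rho>0$ for which some multiplier $Q$ and matrices $P_0,P_1\succ0$ satisfy
$$\Vert F_j\xi+G_jv\Vert^2_{P_j}\le\rho^2\Vert\xi\Vert_{P_j}^2+v^\top Q(v+C_j\xi),\qquad j=0,1,\tag{7}$$
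for all real $\xi,v$. When (7) holds, every step of (1) is $\rho$-Lipschitz in the norm $(\sum_iz_i^\top P[i]z_i)^{1/2}$.

*Proof:* Restricting (5) to the first half of block $1$, with $\xi$ replaced by $-\xi$, and to block $\circ$ gives (7). Conversely, sum (7) over an orthonormal eigenbasis of each $H_i$ and apply Lemma 6. This gives the Lipschitz bound, and so $\rho^*\le\rho$. ∎

**Remark 2:** A periodic sequence with a uniformly random phase is stationary and ergodic. So if $\rho^*>1$, some trajectory diverges with positive probability on a stationary ergodic network that has finitely many weight matrices and is connected in every round.

We turn to speed. For $\lambda\in[1/\kappa,2/\kappa]$, consider two agents with
$$A_{1,2}=\big(\sqrt\lambda,\ \pm\sqrt{1-\lambda}\big),\qquad b_{1,2}=\sqrt\lambda,\qquad W(t)\equiv\begin{pmatrix}1-1/\chi&1/\chi\\1/\chi&1-1/\chi\end{pmatrix}.\tag{8}$$
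Assumption 1 holds with $x^*=(1,0)$, and $W\in\mathcal W(\chi)$. Let
$$\varepsilon_n(\lambda)=\Vert x(n)-\mathbf 1\otimes x^*\Vert\,/\,\Vert\mathbf 1\otimes x^*\Vert .$$

**Theorem 2:** There is an absolute constant $K$ such that the following statements hold with $T=\min\{\chi\kappa,\bar\chi\sqrt\kappa\}$.

*i)* For every stable time-invariant linear algorithm, some $\lambda\in[1/\kappa,2/\kappa]$ satisfies
$$\limsup_{n\to\infty}\varepsilon_n(\lambda)^{1/n}\ge e^{-K/T}.$$

*ii)* Fix $n$ and $M\ge1$. Suppose a linear algorithm, possibly time-varying, satisfies $\Vert x(n)\Vert\le M\Vert\mathbf 1\otimes x^*\Vert$ for all problems obeying Assumptions 1 and 2. Then
$$\max_{\lambda\in[1/\kappa,2/\kappa]}\varepsilon_n(\lambda)\ge(2M)^{-K}e^{-Kn/T}.$$

For any fixed $\mu\in[0,1/\kappa]$, both statements remain true if $x^*$ in the definition of $\varepsilon_n$ is replaced by the minimizer of $\sum_i(\Vert A_ix-b_i\Vert^2+\mu\Vert x\Vert^2)$.

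To prepare the proof, take block $\lambda<1$ with $a=1$ and close it by $v(t)=-N_ty(t)$, where the $N_t$ are complex $p\times p$ matrices. Substituting $\xi=(\sqrt{1-\lambda}\,\eta_0,\sqrt\lambda\,\eta_1)$ in (4) gives
$$\begin{aligned}\eta_0(t+1)&=F_0\eta_0+G_0(\lambda N_t)(C_1\eta_1-C_0\eta_0),\\\eta_1(t+1)&=F_1\eta_1-G_1(N_t-\lambda N_t)(C_1\eta_1-C_0\eta_0)+f,\end{aligned}\tag{9}$$
with $\eta_0(0)=0$ and $\eta_1(0)=f'$. This recursion makes sense for all complex $\lambda$. Define
$$\Phi_n(\lambda;N_0,\dots,N_{n-1})=E_0\eta_0(n).$$
This is a polynomial of total degree at most $n$ in the entries of the $N_t$ and $\lambda N_t$, and it vanishes when $\lambda=0$. Write $\Phi_n(\lambda)$ for its value when every $N_t$ equals $\nu I$, where $\nu=2/\chi$.

Call $N$ *$Q$-admissible* if $s_Q(y,-Ny)\le0$ for all complex $y$.

**Lemma 9:** Under the hypothesis of Theorem 2(ii), there are multipliers $Q_0,\dots,Q_{n-1}$ such that every block $\lambda\in[1/\kappa,1]$ satisfies
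$$\Vert\hat E\xi(n)\Vert^2\le4M^2a^2+\sum_{t<n}s_{Q_t}(y(t),v(t))\tag{10}$$
for all $a$ and all inputs $v(0),\dots,v(n-1)$.

*Proof:* See Appendix D.

**Lemma 10:** Let $Q_0,\dots,Q_{n-1}$ be multipliers. Suppose that
$$\sqrt{1-\lambda}\,|\Phi_n(\lambda;N_0,\dots,N_{n-1})|\le M'\tag{11}$$
whenever $\lambda\in[1/\kappa,1)$ and each $N_t$ is $Q_t$-admissible. Then, for an absolute constant $K_0$,
$$|\Phi_n(\lambda)|\le4M'e^{K_0n/T}\qquad\text{for all complex }\lambda\text{ with }|\lambda|\le2/\kappa .$$

*Proof:* See Appendix E.

*Proof of Theorem 2:* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In problem (8), the trajectory stays in the plane spanned by $\mathbf c=(e_1,e_1)/\sqrt2$ and $\mathbf d=(e_2,-e_2)/\sqrt2$. This plane is block $\lambda$ with gain $\nu$. The target is $\frac{\lambda}{\lambda+\mu}x^*$, and $\mu=0$ is the original problem. The function
$$\Psi_n(\lambda)=1-(\lambda+\mu)\Phi_n(\lambda)/\lambda$$
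is a polynomial with $\Psi_n(-\mu)=1$. The component of the error in $\ker\mathbf H$ gives
$$\varepsilon_n(\lambda)\ge\sqrt{1-\lambda}\,|\Psi_n(\lambda)|\ge|\Psi_n(\lambda)|/\sqrt2\qquad\text{on }[1/\kappa,2/\kappa].\tag{12}$$
On the circle $|\lambda|=2/\kappa$ we have $|\Psi_n|\le1+\frac32|\Phi_n|$. Lemma 5, scaled by $1/\kappa$ and applied at $-\mu$, gives
$$0\le\int\log|\Psi_n|\,d\omega .\tag{13}$$
Inequalities (5) and (10) extend to complex signals by adding their versions for the real and imaginary parts.

For (ii), Lemma 9 gives (11) with $M'=2M$. By Lemma 10, $|\Psi_n|\le13Me^{K_0n/T}$ on the circle. Put $\varepsilon=\max_\lambda\varepsilon_n(\lambda)$. We may assume $\sqrt2\,\varepsilon\le1$, since otherwise the claim holds for any $K\ge1$. Then (12) and (13) yield
$$0\le h_0\log(\sqrt2\,\varepsilon)+\log(13M)+K_0n/T,$$
which proves (ii).

For (i), fix $\rho>1$ and take $Q,\hat P_\lambda$ from Theorem 1. For $Q$-admissible $N_t$,
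$$\Vert\xi(t+1)\Vert_{\hat P_\lambda}\le\rho\Vert\xi(t)\Vert_{\hat P_\lambda}+\Vert f\Vert .$$
Thus (11) holds with $M'=M_\rho\rho^n$, where $M_\rho$ does not depend on $n$. By Lemma 10 and the maximum principle, the functions $n^{-1}\log|\Psi_n|$ are uniformly bounded above on the closed disc. Since $\rho>1$ is arbitrary, their upper limit is at most $K_0/T$ on the circle. By (13) and the reverse Fatou lemma, this upper limit has a nonnegative integral. It is therefore at least $-K_0/(h_0T)$ at some point of the slit. Now (12) proves (i). ∎

**Remark 3:** With $\mu=1/\kappa$, each local cost is strongly convex with condition number $\kappa+1$, so Theorem 2 also applies to linear methods in the setting of [6]-[8]. For $\bar\chi=\chi$, it shows that a stable method pays the switching cost $\chi\sqrt\kappa$ of [7] even on a network that never switches. Duplicating the agents in (8), with weights $W\otimes\frac12\mathbf 1\mathbf 1^\top$, leaves the trajectories unchanged and makes the largest eigenvalue of $I-W$ equal to one. Thus the bound does not come from the normalization of the weights.

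The accelerated linear rates in [7], [8] assume strongly convex local costs, which Assumption 1 does not provide. We therefore construct a matching algorithm from Nesterov's momentum and repeated averaging. For finite $\bar\chi$, let $\gamma=1/\sqrt{2\kappa}$ and $h=\lceil3\bar\chi\rceil$, and define $\pi_1,\pi_2,\pi_3$ by
$$1-\sum_{j=1}^3\pi_j\zeta^j=(1-\zeta)\big(1-(1-\gamma)\zeta\big)\Big(1-\frac{1-\gamma}{1+\gamma}\zeta\Big).$$
In iteration $t$, the agents apply $h$ consecutive weight matrices to $x(t)$ and obtain $u(t)$. They then set
$$x_i(t+1)=(I-H_i)\sum_{j=1}^3\pi_ju_i(t+1-j)+(1-\gamma)H_iu_i(t)+\gamma A_i^\top b_i .\tag{14}$$
This algorithm has period $h$ and sends one vector per round. To make it time-invariant, keep one group of registers for each phase and pass each group's updated contents cyclically to the next. This runs $h$ interleaved copies of (14). The estimate is read from the group of phase zero.

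**Theorem 3:** Let Assumption 1 hold.

*i)* Algorithm (2) is stable for every $\bar\chi\le\infty$. In each round with $W(t)\in\mathcal W(\chi)$, its error contracts by the factor $1-1/(12\chi\kappa)$.

*ii)* For finite $\bar\chi$, the time-invariant form of (14) has $\rho^*\le\exp(-1/(5\bar\chi\sqrt\kappa))$. Its estimates converge to $x^*$, with at most this asymptotic factor per round, on every sequence in $\mathcal W(\bar\chi)$.

Consequently, by Theorem 2(i), the best asymptotic factor that a stable time-invariant linear algorithm can guarantee on fixed networks in $\mathcal W(\chi)$ is $\exp(-\Theta(1/T))$.

*Proof:* See Appendix F.

## V. Examples

*Example 1:* For (2), we have $F_0=1$, $F_1=3/4$, $G_0=G_1=1/4$ and $C_0=C_1=1$. Take $\rho=P_0=P_1=1$ and $Q=1/2$. The right side of (7) exceeds the left by $7v^2/16$ for $j=0$, and by $(7\xi^2+2\xi v+7v^2)/16$ for $j=1$. Both are nonnegative, which recovers the nonexpansivity used in [1].

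*Example 2:* Add the term $\beta(x_i(t)-x_i(t-1))$ to (2), with $0\le\beta<1$. This heavy-ball method converges on every fixed connected network in $\mathcal W(\infty)$. The transfer function of $(F_0,G_0,C_0)$ is
$$Z(z)=\frac{z}{4(z-1)(z-\beta)} .$$
Suppose the method is stable for $\bar\chi=\infty$. Apply the complex form of (7) with $v=1$, $\xi=(zI-F_0)^{-1}G_0$ and $1<\rho<|z|$. This gives $\operatorname{Re}Z(z)\ge-1$ for $|z|>1$. As $z\to1$ along the unit circle,
$$\operatorname{Re}Z(z)\to-\frac{1+\beta}{8(1-\beta)^2}.$$
Hence, for $\beta>(17-\sqrt{65})/16\approx0.559$, the method has an exponentially growing trajectory on some periodic network that is connected in every round.

## VI. Conclusion

For time-invariant linear algorithms under Assumptions 1 and 2, quadratic Lyapunov functions determine the worst growth factor over problems of all sizes. Stability on networks with inverse gap $\bar\chi$ costs $\Theta(\min\{\chi\kappa,\bar\chi\sqrt\kappa\})$ rounds per digit on fixed networks with inverse gap $\chi$. When no gap is guaranteed, both the nonexpansive structure of [1], up to a slack, and its unaccelerated rate are forced.

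The lower bounds do not cover nonlinear or adaptive algorithms. They also exclude algorithms that use the problem size, the realized weights, or separate memory for each link. The networks of Lemma 7 may have very many agents, and the absolute constants have not been optimized.

## Appendix A

*Proof of Lemma 6:* If $V=-\Lambda Y$, the matrix in question is $Y^\top(\Lambda-\delta I)(I-\Lambda)Y\succeq0$. Its trace inner product with $Q$ equals $-\sum_js_Q(y_j,v_j)$ and is nonnegative for a multiplier.

Conversely, put $U=-(V+\delta Y)/(1-\delta)$. The matrix in question equals $(1-\delta)^2U^\top(Y-U)$. Hence $B=U^\top Y$ is symmetric and $B\succeq U^\top U$. It follows that $\Theta=UB^+U^\top$ satisfies $0\preceq\Theta\preceq I$. Since $\ker B\subseteq\ker U$, we also have $\Theta Y=U$. Take $\Lambda=\delta I+(1-\delta)\Theta$. ∎

## Appendix B

*Proof of Lemma 7:* Append uncoupled copies of block $\circ$, with zero state and gain $(1+\delta)/2$, until they form at least half of the list. Let $d$ be the resulting number of blocks. For each given gain, put
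$$X=\frac{2}{1-\delta}(I-\Lambda)-I .$$
Choose $\epsilon\in(0,1)$ with $\Vert X\Vert\le1-\epsilon$ for all these matrices.

*Step 1.* We construct orthogonal $d\times d$ matrices $R_1,\dots,R_m$ with
$$\sum_iR_i=0,\qquad\frac1m\sum_iR_iZR_i^\top=\frac{\operatorname{tr}Z}{d}I\quad\text{for all }Z.\tag{15}$$
For each $X$, we also construct a symmetric doubly stochastic $B$ with positive entries and
$$\sum_jB_{ij}R_j=R_iX\quad\text{for all }i.\tag{16}$$
The $R_i$ will not depend on $X$. By convexity, it suffices to treat $X=(1-\epsilon)S$ with $S$ symmetric and orthogonal.

Let $\eta=\epsilon/(13d^3)$. Up to a null set, partition the orthogonal group into finitely many Borel cells $\mathcal C_l$ of diameter at most $\eta$ and positive Haar measure $\operatorname{vol}(\mathcal C_l)$. Choose $N$ with $N\operatorname{vol}(\mathcal C_l)\ge1/\eta$ for all $l$. Assign $m_l=\lceil N\operatorname{vol}(\mathcal C_l)\rceil$ indices to cell $l$, and give each such index $i$ a matrix $R_i\in\mathcal C_l$. Between indices in cells $l$ and $l'$, put the weight
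$$\frac{N\operatorname{vol}(\mathcal C_lS\cap\mathcal C_{l'})}{m_lm_{l'}} .$$
These weights are symmetric because $S^2=I$, and their row sums lie in $[1-\eta,1]$. A positive weight implies $\Vert R_j-R_iS\Vert\le2\eta$. Adding the missing mass to the diagonal gives a symmetric doubly stochastic $B^0$ with
$$\Big\Vert\sum_jB^0_{ij}R_j-R_iS\Big\Vert\le4\eta .\tag{17}$$
Now take one disjoint copy of this family for each signed permutation matrix $\Sigma$, replacing $R_i$ by $\Sigma R_i$. This preserves (17) and gives (15). Let $m$ be the total number of indices.

It remains to remove the error in (17). Let $\Gamma$ have the rows $\sqrt d\operatorname{vec}(R_i)^\top$. These rows have norm $d$, and (15) gives $\Gamma^\top\mathbf 1=0$ and $\Gamma^\top\Gamma=mI$. Put
$$Z=(1-\epsilon)\big(\Gamma(S\otimes I)-B^0\Gamma\big).$$
The rows of $Z$ have norm at most $4\eta d$. Also $Z^\top\mathbf 1=0$, and $\Gamma^\top Z$ is symmetric. Therefore
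$$\Delta=\frac1m(Z\Gamma^\top+\Gamma Z^\top)-\frac1{m^2}\Gamma(\Gamma^\top Z)\Gamma^\top$$
is symmetric and satisfies $\Delta\mathbf 1=0$, $\Delta\Gamma=Z$ and $|\Delta_{ij}|\le12\eta d^3/m<\epsilon/m$. The matrix
$$B=(1-\epsilon)B^0+\epsilon J+\Delta$$
is thus symmetric and doubly stochastic, with positive entries. It satisfies $B\Gamma=(1-\epsilon)\Gamma(S\otimes I)$, which is (16).

*Step 2.* Put $W=\delta J+(1-\delta)(I+B)/2$. Then $W\in\mathcal W(\bar\chi)$ and $\sum_jW_{ij}R_j=R_i(I-\Lambda)$.

Let $\mathbb R^q$ be the orthogonal sum of the lines and planes of the blocks, with the $d$ disagreement directions listed first. Let $H$ be the projection that equals $\operatorname{diag}(0,1)$ on each plane, in the coordinates of (3), and $1$ on each line. Write $H=A_0^\top A_0$, where $A_0$ has orthonormal rows. Define
$$\tilde R_i=\operatorname{diag}(R_i,I),\qquad A_i=A_0\tilde R_i^\top,\qquad x^*=\sum_ja_j\mathbf c_j,\qquad b_i=A_ix^* .$$
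By (15), $\frac1m\sum_iH_i$ is block diagonal. Its second block is $\operatorname{diag}(\lambda_j)$. Its first block is the identity times the mean of the numbers $\mathbf d_j^\top H\mathbf d_j$, and this mean is at least $1/2$. So Assumption 1 holds. Finally,
$$H_i\tilde R_i=\tilde R_iH,\qquad A_i^\top b_i=\tilde R_iHx^*,\qquad\sum_jW_{ij}\tilde R_j=\tilde R_i\operatorname{diag}(I-\Lambda,I).$$
Hence $z_i=(I_k\otimes\tilde R_i)\xi$ solves (1) whenever the stacked state $\xi$ solves the reduced equations. ∎

## Appendix C

*Proof of Lemma 8:* Let $Q$ range over $\mathbb R^N$. Let $\mathcal Q_\alpha(\epsilon)$ be the set of $Q$ with $\Vert Q\Vert\le1$ such that $\mathcal L_\alpha(Q,P)\succeq\epsilon I$ for some $P$ with $\Vert P\Vert\le1$. These sets are compact and convex.

By the hypothesis and scaling, the sets of any $(N+1)$-tuple of indices intersect for some $\epsilon>0$. By continuity, those of all nearby tuples intersect for $\epsilon/2$. The space of tuples is compact, so one positive $\epsilon$ works for every tuple. Lemma 2(ii) completes the proof. ∎

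## Appendix D

*Proof of Lemma 9:* We seek $\tau>0$ and multipliers $Q_t$ such that
$$\tau\big(4M^2a^2-\Vert\hat E\xi(n)\Vert^2\big)+\sum_{t<n}s_{Q_t}(y(t),v(t))$$
is a positive definite form in $(a,v(0),\dots,v(n-1))$ for every $\lambda$. Division by $\tau$ then gives (10). By Lemma 8, with common variable $(\tau,Q_0,\dots,Q_{n-1})$, it suffices to treat finitely many $\lambda$.

Suppose this finite problem is infeasible. Apply Lemma 2(i) and factor the dual matrices as in the proof of Theorem 1. We obtain finitely many trajectories of blocks whose data $(a_j,v_j(\cdot))$ are not all zero. The coefficient of $\tau$ gives
$$\sum_j\Vert\hat E\xi_j(n)\Vert^2\ge4M^2\sum_ja_j^2 .$$
The coefficient of $Q_t$ and Lemma 6 give $V(t)=-\Lambda(t)Y(t)$ for a gain $\Lambda(t)$. Some $a_j$ is nonzero, since otherwise all states and inputs would vanish by induction on $t$.

Perturb the gains so that their eigenvalues lie in $(\delta,1)$ and the left side still exceeds $M^2\sum_ja_j^2$. Lemma 7 then gives a problem with $\Vert x(n)\Vert>M\Vert\mathbf 1\otimes x^*\Vert$, a contradiction. ∎

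## Appendix E

*Proof of Lemma 10:* Note that $2\delta\le\nu\le1/2$.

*Step 1: discs of admissible matrices.* A multiplier is congruent to the identity plus a real skew matrix. Hence $Q=S^\dagger\operatorname{diag}(1+\mathrm i\gamma_j)S$, with $S$ complex and invertible and each $\gamma_j$ real. For $N=S^{-1}\operatorname{diag}(\nu_j)S$, expansion gives
$$s_Q(y,-Ny)=\sum_j\big(|\nu_j-c_j|^2-r_j^2\big)|(Sy)_j|^2,$$
where
$$c_j=\frac{1+\delta}2+\mathrm i\gamma_j\frac{1-\delta}2,\qquad r_j^2=|c_j|^2-\delta .$$
Thus $N$ is $Q$-admissible if $|\nu_j-c_j|\le r_j$ for all $j$. Since $\delta\le1/4$, we have $r_j^2\ge1/8$ and $|c_j|^2\le3r_j^2$.

*Step 2: parametrizing $\lambda$.* Put
$$\lambda(\zeta)=\frac1\kappa-\Big(1-\frac1\kappa\Big)\frac{(1-\zeta)^2}{4\zeta},\qquad\text{so that}\qquad1-\lambda(\zeta)=\Big(1-\frac1\kappa\Big)\frac{(1+\zeta)^2}{4\zeta}.\tag{18}$$
This maps the unit circle onto $[1/\kappa,1]$, and the punctured open disc onto the complement of that interval. By continuity, it suffices to bound $\Phi_n(\lambda_1)$ when $|\lambda_1|\le2/\kappa$ and $\lambda_1=\lambda(\zeta_1)$ with $\theta:=|\zeta_1|\in(0,1)$. From (18), $(1-\theta)^2/(4\theta)\le4/\kappa\le1$. Therefore
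$$\theta>1/6,\qquad1-\theta\le4/\sqrt\kappa .$$
Define
$$\sigma=864\big(\delta+\nu(1-\theta)\big),\qquad\tau(\zeta)=1+\sigma(1-\theta\zeta/\zeta_1).$$
Then $|\tau|\ge1$ on the closed unit disc. Its values at $0$ and $\zeta_1$ are $\tau_0=1+\sigma$ and
$$\tau_1=1+\sigma(1-\theta)\le1+864\Big(\frac4{\bar\chi\sqrt\kappa}+\frac{32}{\chi\kappa}\Big)\le e^{K_0/T},\tag{19}$$
where $K_0=864\cdot36$.

*Step 3: interpolation.* Let $(c,r)$ be any pair from Step 1. We check the condition of Lemma 4 for
$$w_0=-\frac{c}{r\tau_0},\qquad w_1=\frac{\nu-c}{r\tau_1}.$$
After multiplication on both sides by $\operatorname{diag}(r\tau_0,r\tau_1)$, the Pick matrix becomes
$$r^2\sigma\begin{pmatrix}2&2-\theta\\2-\theta&\frac2{1+\theta}\end{pmatrix}+r^2\sigma^2\begin{pmatrix}1&1-\theta\\1-\theta&\frac{1-\theta}{1+\theta}\end{pmatrix}+\begin{pmatrix}-\delta&c\nu-\delta\\\bar c\nu-\delta&\frac{(\nu-\delta)(1-\nu)}{1-\theta^2}\end{pmatrix}.$$
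The middle matrix has determinant $\theta^2(1-\theta)/(1+\theta)$, so it is positive semidefinite. The first matrix has Schur complement $\theta^2(3-\theta)/2\ge\theta^2$, so it dominates $\operatorname{diag}(\theta^2,0)$. Moreover,
$$r^2\sigma\theta^2-\delta\ge8|c|^2\nu(1-\theta),\qquad\frac{(\nu-\delta)(1-\nu)}{1-\theta^2}\ge\frac{\nu}{8(1-\theta)},\qquad|c\nu-\delta|\le|c|\nu .$$
Hence the sum is positive semidefinite. Lemma 4 gives a rational $\varphi$, with $|\varphi|\le1$ on the closed disc, such that $c+r\tau\varphi$ equals $0$ at $0$ and $\nu$ at $\zeta_1$.

Do this for every pair $(c_j,r_j)$ of every $Q_t$, and set
$$N_t(\zeta)=S^{-1}\operatorname{diag}\big(c_j+r_j\tau(\zeta)\varphi_j(\zeta)\big)S,\tag{20}$$
where $S,c_j,r_j,\varphi_j$ depend on $t$. Then $N_t(0)=0$ and $N_t(\zeta_1)=\nu I$.

*Step 4: maximum principle.* The zero of $N_t$ cancels the simple pole of $\lambda$ at the origin. Since $\Phi_n$ is a polynomial in the $N_t$ and $\lambda N_t$, the function
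$$g(\zeta)=\sqrt{1-1/\kappa}\;\frac{1+\zeta}{2}\;\tau(\zeta)^{-n}\,\Phi_n\big(\lambda(\zeta);N_0(\zeta),\dots,N_{n-1}(\zeta)\big)$$
is holomorphic near the closed unit disc.

Fix $\zeta\ne-1$ on the unit circle, and replace $\tau(\zeta)$ in (20) by a variable $w$. Then $\sqrt{1-\lambda(\zeta)}\,\Phi_n$ is a polynomial in $w$ of degree at most $n$. By Step 1 and (11), its modulus is at most $M'$ for $|w|\le1$. It is therefore at most $M'|w|^n$ for $|w|\ge1$. Taking $w=\tau(\zeta)$ and using (18) gives $|g(\zeta)|\le M'$.

By the maximum principle, $|g(\zeta_1)|\le M'$. By (18), this says
$$\sqrt{\theta\,|1-\lambda_1|}\;|\Phi_n(\lambda_1)|\le M'\tau_1^n .$$
Since $\theta|1-\lambda_1|\ge1/12$, the claim follows from (19). ∎

## Appendix F

*Proof of Theorem 3:* Let $e=x-\mathbf 1\otimes x^*$.

*i)* Put $\mathbf L=(I-W)\otimes I_q$. The error map of (2) is $I-(\mathbf L+\mathbf H)/4$. It has norm at most one because $0\preceq\mathbf L+\mathbf H\preceq2I$. Assumption 1 gives
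$$\Vert\mathbf Je\Vert^2\le\kappa\Vert\mathbf H\mathbf Je\Vert^2\le2\kappa\Vert\mathbf He\Vert^2+2\kappa\Vert(I-\mathbf J)e\Vert^2 .$$
For $W\in\mathcal W(\chi)$, it follows that
$$\Vert e\Vert^2\le2\kappa\,e^\top\mathbf He+(2\kappa+1)\chi\,e^\top\mathbf Le\le3\chi\kappa\,e^\top(\mathbf L+\mathbf H)e .$$
This gives the stated contraction.

*ii)* Since $\sum_j\pi_j=1$, the solution is an equilibrium of (14). Consider one interleaved copy, from any initial state. Because $(1-\delta)^h\le e^{-3}<1/20$, its error after averaging is $\mathbf Je(t)+w(t)$, where
$$\mathbf Jw(t)=0,\qquad\Vert w(t)\Vert\le\tfrac1{20}\Vert(I-\mathbf J)e(t)\Vert .\tag{21}$$
Treat $w$ as an input, and use generating functions in $\zeta$. Put
$$s=1-(1-\gamma)\zeta,\qquad\psi=\frac{s^2-\gamma^2}{1-\gamma^2}.$$
Up to a polynomial determined by the initial state, (14) reads $e=\mathcal G(\mathbf Je+w)$, where
$$I-\mathcal G=s\psi(I-\mathbf H)+s\mathbf H .$$
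On block $\lambda$, let $\ell=(\lambda-\gamma^2)/(1-\gamma^2)$, so that $\gamma^2/(1-\gamma^2)\le\ell\le1$. Then
$$\det(I-\mathcal G\mathbf J)=\mathbf c^\top(I-\mathcal G)\mathbf c=s\big((1-\ell)s^2+\ell\big).\tag{22}$$
By the Schur complement formula, the transfer function from $w$ to the $\mathbf d$-component of $e$ is
$$1-\frac{\det(I-\mathcal G)}{\mathbf c^\top(I-\mathcal G)\mathbf c}=1-\frac{\psi}{(1-\ell)s+\ell/s}.\tag{23}$$

Let $|\zeta|<1/(1-\gamma)$. Then $|1-s|<1$, so $0<|s|<2$, $\operatorname{Re}s\ge|s|^2/2$ and $\operatorname{Re}(1/s)\ge1/2$. Put $B=(1-\ell)|s|^2+\ell$, which is at least $\max\{\ell,|s|^2/4\}$. Since $\gamma^2\le1/8$,
$$|(1-\ell)s+\ell/s|\ge B/2,\qquad|\psi|\le\tfrac87|s|^2+\ell\le6B .$$
So (22) has no zero in this disc, and (23) has modulus at most $13$ there. This includes the two halves of block $1$. On block $\circ$, the transfer function is $1-s$, which has modulus less than one.

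Fix $0<R<1/(1-\gamma)$, and write $\Vert w\Vert_n^2=\sum_{t\le n}R^{2t}\Vert w(t)\Vert^2$. Causality, Parseval's identity and (21) give
$$\Vert(I-\mathbf J)e\Vert_n\le13\Vert w\Vert_n+K_1\le\tfrac{13}{20}\Vert(I-\mathbf J)e\Vert_n+K_1,$$
with $K_1$ independent of $n$. Thus $\Vert w\Vert_n$ is bounded. So is $\Vert e\Vert_n$, because $(I-\mathcal G\mathbf J)^{-1}$ has no pole in $|\zeta|\le R$. Hence the asymptotic factor per iteration is at most $1-\gamma$.

The intermediate averaging rounds do not increase the error, and $h\le13\bar\chi/4$. The factor per round is therefore at most
$$(1-\gamma)^{1/h}\le\exp\big(-1/(5\bar\chi\sqrt\kappa)\big).\qquad∎$$
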